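# The Value of Collaboration in Convex Machine Learning with Overlapping Private Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data owners want to train a convex model on the union of their datasets without trusting each other or the learner. A record may be held by up to $\kappa$ owners, nobody knows which records are shared, and each should count once. We determine the optimal excess fitness cost under differential privacy, for every list of dataset sizes and privacy budgets at most one, up to constants depending only on $\kappa$ and the model dimension. One explicit formula covers convex and strongly convex costs and identifies which owners to leave out. The lower bound allows any number of rounds of interaction. For $N$ equal owners with $n$ records in total, budget $\epsilon$, and $\kappa\ge2$, the optimal strongly convex excess cost is $\min\{1,(N/\epsilon^2)^{\kappa-1}/n\}$, compared with $N/(n\epsilon)^2$ for disjoint datasets. When $\kappa$ grows and all copies of a record are protected together, constant accuracy takes $(N/\epsilon^2)^{\Theta(\sqrt\kappa)}$ records.

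## I. Introduction

### A. Motivation and Contributions

Wu, Farokhi, Smith, and Kaafar [1] asked whether data owners can forecast the quality of a jointly trained model from their dataset sizes $n_\ell$ and differential privacy (DP) budgets $\epsilon_\ell$. For smooth strongly convex costs, their forecast is proportional to $n^{-2}\sum_\ell\epsilon_\ell^{-2}$, where $n=\sum_\ell n_\ell$. Their experiments also suggested leaving out small, conservative owners.

That forecast assumes disjoint datasets. If a record can have $\kappa$ copies, they observed that dividing the budgets by $\kappa$ restores privacy at the cost of a factor $\kappa^2$. The resulting model weights each record by its number of copies. This bias need not shrink with more data: patients who attend several hospitals, for example, are not typical patients. Handling common entries privately was left as an open problem in [1].

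We determine what it costs to count every record once. To each nonempty group $A$ of at most $\kappa$ owners, assign the variance

$$
v_{\{\ell\}}=\frac1{\epsilon_\ell^2},\qquad
v_A=\Big(1+\min_{\ell\in A}n_\ell\epsilon_\ell^2\Big)\prod_{\ell\in A}\frac1{\epsilon_\ell^2}\quad(|A|\ge2).
$$

Minimize over the set $I$ of owners that take part:

$$
\Delta=\min_{I\subseteq\{1,\dots,N\}}\Bigg\{\sum_{\ell\notin I}n_\ell+\Bigg(\sum_{A\subseteq I,\ 1\le|A|\le\kappa}v_A\Bigg)^{1/2}\Bigg\}.\tag{1}
$$

Our contributions are as follows.

- We give a pure DP protocol with excess cost $O(\Delta/n)$ for convex costs and $O(\Delta^2/n^2)$ for strongly convex costs. It needs no smoothness and loses no logarithmic factor (Theorems 1 and 2).
- We prove matching lower bounds for every list of sizes and budgets. They cover fully interactive protocols, including approximate DP protocols with polynomially small $\delta$ (Theorem 3).
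- We show that the number of records needed for constant accuracy is exponential in $\sqrt\kappa\log(N/\epsilon^2)$. No factor polynomial in $\kappa$ therefore pays for removing duplicates (Theorem 4).

### B. Related Work

**Learning without a Trusted Server.** Optimal convex rates for owners with equal sizes and budgets are known under approximate DP [2], [3]. Statistical lower bounds for unequal sizes appear in [4]. In these works the objective is a sum of terms that individual owners can evaluate. The cost of a union does not have this form.

**Two-Party and Vertically Partitioned Privacy.** Two-party inner products require error of order $\sqrt n$ at constant budget [5], [6]. The closest result to ours is by Chakraborty, Auddy, and Cai [7], who find minimax rates for correlation estimation between two servers with unequal budgets, with and without interaction. Randomized response is used for multi-server pattern counting in [8]. In those models the servers hold attributes of one common list of individuals. Here the owners have different sizes, and the holders of a record form an unknown subset of a possibly much larger group.

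**Counting Distinct Elements.** Chen, Ghazi, Kumar, and Manurangsi [9] prove a linear lower bound for non-interactive local protocols with one element per user. They also bring moment matching to this problem. Mergeable private sketches are developed in [10]. Secure computation gives accurate private counts under different trust assumptions [11].

**Borrowed Techniques.** Having one party query another's randomized response is the standard inner-product protocol; see [6], [7]. Our optimization routine uses the localization of Feldman, Koren, and Talwar [12]. Our lower bound follows a martingale of posterior means, as in Girish, Sinha, Tal, and Wu [13]. We control its variance by revealing an independent random half of each owner's background data. Revealing random parts of the inputs also appears, in a different argument, in [6]. Our rounding step is a form of the extremality of randomized response [14]. The exponent $\sqrt\kappa$ comes from approximate inclusion–exclusion and approximate degree [15], [16].

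### C. Paper Organization

Section II gives the model and the algorithms. Section III states the optimal forecasts, and Section IV evaluates them in three scenarios. Section V discusses limitations. The proofs are in the appendices.

## II. Training on Overlapping Private Data with DP Queries

### A. Setup

Owner $\ell\in\mathcal N=\{1,\dots,N\}$ holds a set $\mathcal D_\ell$ of $n_\ell\ge1$ records from a finite domain $\mathcal Z$. None of our error bounds depends on $|\mathcal Z|$. The sizes and the budgets $\epsilon_\ell\in(0,1]$ are public. Write $\mathcal U=\bigcup_\ell\mathcal D_\ell$ and $S_z=\{\ell:z\in\mathcal D_\ell\}$. The learner wants to minimize

$$
f(\theta)=g_1(\theta)+\frac1n\sum_{z\in\mathcal U}g_2(\theta;z)
$$

over a compact convex set $\Theta\subset\mathbb R^p$. This is the cost in equation (2) of [1], without the disjointness assumption.

**Assumption 1.** Every record satisfies $|S_z|\le\kappa$. We call such datasets *admissible*.

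**Assumption 2.** The public regularizer $g_1$ is convex and Lipschitz. Each $g_2(\cdot\,;z)$ is convex and $\Xi$-Lipschitz in the Euclidean norm.

A protocol has an arbitrary finite number of steps. Its transcript starts with the learner's random coins. At each step, the transcript determines an owner, who appends a message computed from its dataset, its independent private coins, and the transcript. The output $\hat\theta\in\Theta$ is a function of the final transcript $\tau$.

**Definition 1 (Differential Privacy).** A protocol is $((\epsilon_\ell),\delta)$-DP if

$$
\mathbb P_{\mathcal D}\{\tau\in\mathcal Y\}\le e^{\epsilon_\ell}\,\mathbb P_{\mathcal D'}\{\tau\in\mathcal Y\}+\delta
$$

for every $\ell$, every measurable $\mathcal Y$, and all collections $\mathcal D,\mathcal D'$, admissible or not, that differ by replacing one record of owner $\ell$. Unless stated otherwise, $\delta=0$.

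Dividing the budgets by $\kappa$ protects all copies of a record together. It changes $\Delta$ by a factor of at most $\kappa^\kappa$, so the distinction matters only when $\kappa$ grows.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. Subscripts indicate what they depend on.

### B. Algorithm

We first estimate $\sum_{z\in\mathcal U}a(z)$ for a public function $a:\mathcal Z\to[-1,1]$. The owners are ordered, and each record is counted by its last holder. An owner cannot know whether it is the last holder, so it uses an unbiased estimate of that indicator. The next lemma makes this estimate bounded, which avoids the bias that clipping would accumulate across owners.

**Lemma 1.** Let $J$ be a finite set, let $b_j\in(0,1)$ for $j\in J$, and let $d\ge0$ be an integer. There is a function $w:\{\pm1\}^J\to\mathbb R$ with

$$
\|w\|_\infty^2\le e^{2d}\sum_{A\subseteq J,\ |A|\le d}\ \prod_{j\in A}b_j^{-2}
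$$

and the following property. If $S\subseteq J$, $|S|\le d$, and the signs $x_j$ are independent with means $b_j\mathbf 1\{j\in S\}$, then $\mathbb E\,w(x)=\mathbf 1\{S=\emptyset\}$. If $d=0$ or $J=\emptyset$, we take $w\equiv1$.

*Proof.* See Appendix A. ∎

> **Algorithm 1: DP sum over the union, using a fraction $\beta\in(0,1]$ of the budgets.**
>
> 1. Let $I$ attain the minimum in (1). Order its members by increasing $n_\ell\epsilon_\ell^2$.
> 2. Each $j\in I$ publishes independent signs $x_j(z)$, $z\in\mathcal Z$, with means $b_j\mathbf 1\{z\in\mathcal D_j\}$, where $b_j=\beta\epsilon_j/8$.
> 3. Let $w_\ell$ come from Lemma 1, with $d=\kappa-1$ and with $J$ the members of $I$ after $\ell$. Each $\ell\in I$ publishes $\sum_{z\in\mathcal D_\ell}w_\ell(x(z))a(z)$ plus Laplace noise of scale $4\|w_\ell\|_\infty/(\beta\epsilon_\ell)$.
> 4. The learner adds these responses to obtain $\hat Y$.

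**Theorem 1.** Algorithm 1 is DP with budgets $\beta\epsilon_\ell$. On admissible datasets,

$$
\mathbb E\Big(\hat Y-\sum_{z\in\mathcal U}a(z)\Big)^2\le C_\kappa\,\beta^{-2\kappa}\Delta^2 .
$$

*Proof.* See Appendix A. ∎

Training needs many such queries, and splitting the budgets equally among them would lose logarithmic factors. We spend the budgets geometrically instead.

Consider $F=g_1+\sum_z\omega(z)g_2(\cdot\,;z)$, where the unknown weights $\omega(z)\ge0$ sum to at most $2$. For an integer $k\ge1$, a *$(\gamma,k)$-oracle* receives $a:\mathcal Z\to[-1,1]$ and a fraction $\beta\in(0,1]$. Using fresh randomness, it estimates $\sum_z\omega(z)a(z)$ with mean absolute error at most $\gamma\beta^{-k}$.

Giving a subroutine a fraction $\beta$ means multiplying all of its fractions by $\beta$. The subroutine then has a $(\gamma\beta^{-k},k)$-oracle. In Algorithm 2 we rescale so that $\Xi=1$, and $\gamma$ denotes the accuracy available to the current routine.

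> **Algorithm 2: Training from sum queries.**
>
> **Convex**$(F,R)$, for a domain of diameter at most $R$. In dimension zero, return the only point. Otherwise fix a point $\theta^\circ$ of the domain and return Strong$(F+\frac{\gamma}{2R}\|\cdot-\theta^\circ\|^2,\ \gamma/R)$.
>
> **Strong**$(F,L)$, for $L$-strongly convex $F$. Set $\theta_0=$ Locate$(F,L)$. For $i=1,\dots,i_{\max}$, set $\theta_i=$ Locate$(F+2^{i-1}L\|\cdot-\theta_{i-1}\|^2,\ 2^iL)$. Call $i\ge0$ receives the fraction $2^{-i/(4k)}/(7k)$. Return $\theta_{i_{\max}}$, with $i_{\max}$ chosen in Appendix B.
>
> **Locate**$(F,L)$. Let $\mathcal K$ be the domain. Put $r_j=2^j\gamma/L$, and choose $j_0\ge1$ with $r_{j_0}$ at least the diameter. For $j=j_0,\dots,1$, treat in turn each coordinate in which $\mathcal K$ has width $4s>r_j/2$:
>
> 1. Fix $\theta^\circ\in\mathcal K$. Take the five slices of $\mathcal K$, at spacing $s$, on which this coordinate is constant.
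> 2. On each slice, run Convex in one dimension fewer, with $R=\sqrt p\,r_j$, to obtain $\theta'$. Then estimate $F(\theta')-F(\theta^\circ)$ with one query. Each of these two calls receives the fraction $2^{-j/(2k)}/(270pk)$. Repeat nine times and take the median.
> 3. Keep the part of $\mathcal K$ in which this coordinate is within $s$ of the slice with the smallest median.
>
> Return any point of $\mathcal K$.

**Theorem 2.** Given a $(\gamma,k)$-oracle, Algorithm 2 makes a bounded number of queries whose fractions sum to at most one. Its expected excess cost for $F$ is at most $C_{k,p}\,\Xi R\gamma$ if $\Theta$ has diameter at most $R$. It is at most $C_{k,p}\,\Xi^2\gamma^2/L$ if $F$ is $L$-strongly convex. One can take $C_{k,p}\le(2k)^{C_pk}$.

*Proof.* See Appendix B. ∎

## III. Predicting the Optimal Performance on Overlapping Private Data

For a learning problem $(\mathcal Z,\Theta,g_1,g_2)$, the optimal excess cost is

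$$
\inf_{\text{DP protocols}}\ \sup_{\text{admissible }\mathcal D}\ \Big(\mathbb Ef(\hat\theta)-\min_\Theta f\Big).
$$

Let $\mathcal E_{\rm cvx}$ be its supremum over problems satisfying Assumption 2 with $\operatorname{diam}\Theta\le R$. Let $\mathcal E_{\rm sc}$ be its supremum over problems satisfying Assumption 2 in which $f$ is $L$-strongly convex for all admissible datasets.

**Theorem 3.** For all $1\le\kappa\le N$, all sizes $n_\ell\ge1$, and all budgets $\epsilon_\ell\in(0,1]$,

$$
c_\kappa\,\Xi R\,\frac{\Delta}{n}\ \le\ \mathcal E_{\rm cvx}\ \le\ C_{\kappa,p}\,\Xi R\,\frac{\Delta}{n},
$$

$$
c_\kappa\,\frac{\Xi^2}{L}\,\frac{\Delta^2}{n^2}\ \le\ \mathcal E_{\rm sc}\ \le\ C_{\kappa,p}\,\frac{\Xi^2}{L}\,\frac{\Delta^2}{n^2}.
$$

The lower bounds already hold for one-dimensional linear and quadratic costs, respectively. They remain valid for $\delta\le c_\kappa n^{-6}$.

*Proof.* See Appendix C. ∎

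**Remark 1 (Disjoint Datasets).** For $\kappa=1$, choosing $I=\mathcal N$ gives the forecast of [1]. That forecast has the optimal order exactly when excluding owners does not reduce the order of (1).

**Remark 2 (Computing the Forecast).** The convex program (4) in Appendix C has $N$ variables and $O(N^\kappa)$ terms. It computes $\Delta$, and a suitable set $I$, within a factor $2\kappa$.

We now let $\kappa$ grow. Call a protocol *$\epsilon$-DP for all copies* if the inequality in Definition 1 holds, with budget $\epsilon$ and $\delta=0$, whenever the two collections differ by replacing up to $\kappa$ copies of one record with arbitrary records. This is the protection asked for in [1].

Take equal sizes $n_\ell=n/N$. Let $n^*(\alpha)$ be the least positive multiple of $N$ from which onward $\mathcal E_{\rm cvx}\le\alpha\,\Xi R$ under this requirement.

**Theorem 4.** There are absolute constants $c,\alpha_0>0$ such that, for all $2\le\kappa\le N$, $\epsilon\in(0,1]$, and $0<\alpha\le\alpha_0$,

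$$
c\,(N/\epsilon^2)^{\sqrt\kappa/80}\ \le\ n^*(\alpha)\ \le\ (N/\epsilon^2)^{C_{\alpha,p}\sqrt\kappa}.
$$

*Proof.* See Appendix D. ∎

## IV. Scenarios of Collaboration

In this section $\asymp$ hides constants depending on $\kappa$ and $p$, and $\Xi=L=R=1$.

### A. Equal Owners

Let $n_\ell=n/N$, $\epsilon_\ell=\epsilon$, and $2\le\kappa\le N$. Keeping fewer than $\max\{\kappa,N/2\}$ owners discards at least $n/(2\kappa)$ records. Otherwise the sum of variances in (1) has order $(n+N/\epsilon^2)(N/\epsilon^2)^{\kappa-1}$. Hence

$$
\mathcal E_{\rm sc}\ \asymp\ \mathcal E_{\rm cvx}^2\ \asymp\ \min\Big\{1,\ \frac{(N/\epsilon^2)^{\kappa-1}}{n}\Big\}.
$$

Allowing a second copy changes the rate from $n^{-2}$ to $n^{-1}$. Each further copy costs a factor of order $N/\epsilon^2$, although only $\kappa$ owners hold any given record.

### B. One Large Owner and Many Small Owners

Let $\kappa=2$ and let all budgets be one. Suppose that $N-1\ge4$ owners hold $m$ records each and the remaining owner holds at least $m$. Then $\Delta\asymp N\sqrt m$, whatever the size of the large dataset. The $n^{-2}$ law therefore survives when only that dataset grows.

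### C. Two Conservative Owners

Take one owner with budget one and at least $m$ records. A conservative owner has $m$ records and budget $\epsilon$, where $m^{-1}\ll\epsilon\ll m^{-1/2}$.

With one conservative owner, $\Delta\asymp1/\epsilon\ll m$ for both $\kappa=1$ and $\kappa=2$. With two, the same holds for $\kappa=1$. For $\kappa=2$, however, the conservative pair contributes $v_A\asymp\epsilon^{-4}\gg m^2$. The minimum in (1) then excludes one of them, and $\Delta\asymp m$. Either owner is worth including alone, but no protocol gains more than a constant factor from including both.

## V. Discussion, Conclusions, and Future Research

Formula (1) gives the worst-case value of collaboration when datasets may overlap. Privacy noise adds across disjoint owners, whereas it multiplies within any group that might share a record.

Three limitations remain.

- The upper-bound constant grows rapidly with $p$. We have not determined the optimal dependence on the dimension.
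- We do not claim computational efficiency. Algorithm 1 sends one bit per element of the domain, and its weights solve a linear program that can be large.
- The lower bounds are information-theoretic and assume that the learner sees every message. They do not apply to cryptographic protocols or to owners with secret channels, and so they quantify what such tools can save.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Under the uniform distribution on $\{\pm1\}^J$, every multilinear polynomial $P$ of degree at most $d$ satisfies $\|P\|_2\le e^d\|P\|_1$ [17, Theorem 9.22]. Let $x^\circ=(-1/b_j)_{j\in J}$. By Cauchy–Schwarz and Parseval,

$$
|P(x^\circ)|\le e^d\Big(\sum_{|A|\le d}\prod_{j\in A}b_j^{-2}\Big)^{1/2}\|P\|_1 .
$$

The Hahn–Banach theorem gives a function $w$ with the stated bound such that $\mathbb E_{\rm unif}[wP]=P(x^\circ)$ for all such $P$. The signs in the lemma have density $\prod_{j\in S}(1+b_jx_j)$ with respect to the uniform distribution. This polynomial has degree at most $d$, and its value at $x^\circ$ is $\mathbf 1\{S=\emptyset\}$. ∎

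**Privacy.** Replacing one record of owner $\ell$ changes the probability of its signs by a factor of at most $(1+b_\ell)/(1-b_\ell)\le e^{\beta\epsilon_\ell/2}$. Given all the signs, its second message has sensitivity $2\|w_\ell\|_\infty$, and so costs another $\beta\epsilon_\ell/2$.

**Accuracy.** If $z\in\mathcal D_\ell$, at most $\kappa-1$ later owners hold $z$. By Lemma 1, $\mathbb Ew_\ell(x(z))$ is the indicator that $\ell$ is the last holder of $z$ in $I$. Thus $\hat Y$ is unbiased for the sum over $\bigcup_{\ell\in I}\mathcal D_\ell$. Its bias for the sum over $\mathcal U$ is at most $\sum_{\ell\notin I}n_\ell$.

Let $s_\ell=\sum_A\prod_{j\in A}\epsilon_j^{-2}$, where $A$ ranges over nonempty sets of at most $\kappa-1$ members of $I$ after $\ell$. Then

$$
\|w_\ell\|_\infty^2\le C_\kappa\beta^{-2(\kappa-1)}(1+s_\ell).
$$

Either $s_\ell=0$ and $w_\ell\equiv1$, or $s_\ell\ge1$. In both cases $\operatorname{Var}w_\ell(x(z))\le C_\kappa\beta^{-2(\kappa-1)}s_\ell$. Signs for different records are independent, and each record has at most $\kappa$ holders. Therefore

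$$
\operatorname{Var}\hat Y\le C_\kappa\beta^{-2\kappa}\sum_{\ell\in I}\Big[\epsilon_\ell^{-2}+(n_\ell+\epsilon_\ell^{-2})s_\ell\Big]
=C_\kappa\beta^{-2\kappa}\sum_{A\subseteq I,\ 1\le|A|\le\kappa}v_A .
$$

The equality groups the sets $A$ by their first member, which minimizes $n_\ell\epsilon_\ell^2$ over $A$. ∎

## Appendix B: Proof of Theorem 2

We take $\Xi=1$ and use induction on $p$. Dimension zero is trivial. In this appendix, $C$ depends only on $k$ and $p$.

**Locate.** Let $\theta^*$ minimize $F$. We claim that

$$
\mathbb E\|\hat\theta-\theta^*\|^2\le C\gamma^2/L^2.\tag{2}
$$

Stage $j$ makes at most $90p$ calls, and $\sum_{j\ge1}2^{-j/(2k)}\le3k$. Hence the fractions sum to at most one. All coordinate widths are at most $r_j$ before stage $j$ and at most $r_j/2$ after it. The set $\mathcal K$ remains nonempty, compact, and convex.

Consider one coordinate step with $\theta^*\in\mathcal K$. Let $\phi(x)$ be the minimum of $F$ on the slice where this coordinate equals $x$. The function $\phi$ is $L$-strongly convex, and its minimizer $x^*$ is the corresponding coordinate of $\theta^*$.

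If a grid point is at distance at least $s$ from $x^*$, its neighbour towards $x^*$ has a value smaller by at least $Ls^2/2$. So the step retains $\theta^*$ whenever all five medians estimate $\phi(x)-F(\theta^\circ)$ with error below $Ls^2/4$. This threshold exceeds $Lr_j^2/256$.

The query uses $a(z)=(g_2(\theta';z)-g_2(\theta^\circ;z))/(\sqrt p\,r_j)\in[-1,1]$. By the induction hypothesis and the oracle guarantee, one repetition has mean absolute error at most

$$
Cr_j\gamma2^{j/2}=CLr_j^22^{-j/2}.
$$

It reaches the threshold with probability at most $C2^{-j/2}$. A median fails only if five of nine independent repetitions fail. Thus $\theta^*$ is first lost at stage $j$ with probability at most $C2^{-5j/2}$, and in that case $\|\hat\theta-\theta^*\|^2\le pr_j^2$. If it is never lost, the squared distance is at most $p\gamma^2/L^2$. Since $\sum_j4^j2^{-5j/2}<\infty$, (2) follows.

**Strong.** The fractions sum to at most one because $\sum_{i\ge0}2^{-i/(4k)}\le7k$. Let $\theta_i^*$ minimize the objective of call $i$. By (2),

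$$
\mathbb E\|\theta_i-\theta_i^*\|^2\le C\,2^{-3i/2}\gamma^2/L^2 .
$$

Optimality of $\theta_i^*$ gives

$$
F(\theta_i^*)\le F(\theta_{i-1}^*)+2^{i-1}L\|\theta_{i-1}^*-\theta_{i-1}\|^2 .
$$

Summing, $\mathbb EF(\theta_i^*)-\min F\le C\gamma^2/L$ for every $i$. The Lipschitz constant of $F$ has a public upper bound. We can therefore choose $i_{\max}$ so that $\mathbb E|F(\theta_{i_{\max}})-F(\theta^*_{i_{\max}})|\le\gamma^2/L$.

**Convex.** The added regularizer lies between $0$ and $\gamma R/2$. The strongly convex bound with $L=\gamma/R$ gives excess cost at most $C\gamma R$.

Each induction step raises the previous constant to a fixed power and multiplies it by at most $(2k)^{C_pk}$. This gives the stated form of $C_{k,p}$. ∎

## Appendix C: Proof of Theorem 3

By Theorem 1, $\hat Y/n$ is a $(C_\kappa\Delta/n,\kappa)$-oracle for $\omega=\mathbf 1_{\mathcal U}/n$. Theorem 2 and composition of pure DP give the upper bounds. We prove the lower bounds first for $\delta=0$.

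### 1) An Inequality for Interactive Protocols

Consider a protocol whose inputs are sets $B_\ell\subseteq[M]=\{1,\dots,M\}$. Assume that inserting one element into $B_\ell$ changes transcript probabilities by a factor in $[e^{-\epsilon_\ell},e^{\epsilon_\ell}]$.

Fix $\lambda_\ell>0$. Let $H_{\ell,z}$ and $R_{\ell,z}$ be independent Poisson variables of mean $\mu_\ell=\lambda_\ell/M$. The *background* of owner $\ell$ is $\{z:H_{\ell,z}+R_{\ell,z}>0\}$.

Given a law $\pi$ on subsets of $\mathcal N$, a *planting* draws $S\sim\pi$ and an independent uniform $z\in[M]$, and inserts $z$ into $B_\ell$ for every $\ell\in S$. Let $\mathbb P^\pm$ be the transcript law when the inputs consist of the background and $h$ independent plantings from $\pi^\pm$. Put

$$
\nu(A)=\pi^+\{A\subseteq S\}-\pi^-\{A\subseteq S\}.
$$

**Lemma 2.** For any number of rounds,

$$
\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le\frac h2\Bigg[\sum_{A\neq\emptyset}\nu(A)^2\sum_{\ell\in A}\min\Big\{4\epsilon_\ell^2,\frac6{\lambda_\ell}\Big\}\prod_{j\in A\setminus\{\ell\}}4\epsilon_j^2\Bigg]^{1/2}.
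$$

*Proof.* Change the plantings from $\pi^-$ to $\pi^+$ one at a time, conditioning on all the others. It suffices to treat one planting, with the others included in the inputs as fixed sets. Expectations below refer to the experiment without this planting.

*Likelihood ratios.* Let $\mathcal F_t$ be generated by all the $R_{\ell,z}$ and the transcript up to step $t\le T$. Given $\mathcal F_t$, the owners' arrays $H_\ell$, together with their private coins, are independent across owners. The conditional law for owner $\ell$ depends only on $R_\ell$ and the transcript, and it changes only when $\ell$ speaks. These facts follow by induction on $t$, since each message conditions only its sender's variables. Define

$$
\Lambda_{\ell,t}(z)=1+m_{\ell,t}(z)=\mathbb E[H_{\ell,z}\mid\mathcal F_t]/\mu_\ell .
$$

Weighting a Poisson law by $H/\mu$ shifts it by one. Hence

$$
\prod_{\ell\in S}\Lambda_{\ell,t}(z)=\mathbb E\Big[\prod_{\ell\in S}H_{\ell,z}/\mu_\ell\ \Big|\ \mathcal F_t\Big]
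$$

is the likelihood ratio on $\mathcal F_t$ for inserting $z$ at the owners in $S$. In particular, every multilinear polynomial in $m_t(z)$ is a martingale. Privacy gives $\Lambda_{\ell,t}(z)\in[e^{-\epsilon_\ell},e^{\epsilon_\ell}]$, so $|m_{\ell,t}(z)|\le2\epsilon_\ell$.

Let $\Phi(m)=\sum_{A\ne\emptyset}\nu(A)\prod_{\ell\in A}m_\ell$, and write $\operatorname{avg}_z$ for the average over $[M]$. The difference of the two planted likelihood ratios is

$$
X_t=\operatorname{avg}_z\Phi(m_t(z)),\qquad X_0=0.
$$

One planting thus contributes at most $\frac12\mathbb E|X_T|$ to the total variation distance.

*Partial derivatives.* Put $W_{\ell,t}(z)=\partial_\ell\Phi(m_t(z))$. This depends on the transcript and on $(R_j)_{j\ne\ell}$, and it does not change when $\ell$ speaks.

Fix $z$. Given $\mathcal F_T$, draw independent $\xi_j\in\{\pm2\epsilon_j\}$ with means $m_{j,T}(z)$. For every nonempty $A$ we have $\mathbb E\prod_{j\in A}\xi_j=\mathbb E\prod_{j\in A}m_{j,T}(z)=0$. Unconditionally, the $\xi_j$ are therefore independent and symmetric. Multilinearity and Jensen's inequality give

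$$
\mathbb EW_{\ell,T}(z)^2\le\mathbb E\big(\partial_\ell\Phi(\xi)\big)^2=\sum_{A\ni\ell}\nu(A)^2\prod_{j\in A\setminus\{\ell\}}4\epsilon_j^2=:\Gamma_\ell .\tag{3}
$$

*The contribution of one owner.* Let $Q_\ell$ be the expected sum of $(X_t-X_{t-1})^2$ over the steps at which $\ell$ speaks. Then $\mathbb EX_T^2=\sum_\ell Q_\ell$. Consider

$$
Z'_t=\operatorname{avg}_z\,m_{\ell,t}(z)W_{\ell,t}(z),\qquad
Z_t=\operatorname{avg}_z\big(\Lambda_{\ell,t}(z)-R_{\ell,z}/\mu_\ell\big)W_{\ell,t}(z).
$$

Both are martingales, since $R$ is $\mathcal F_0$-measurable. Both have the same increment as $X_t$ whenever $\ell$ speaks. Orthogonality of increments gives $Q_\ell\le\min\{\mathbb E(Z'_T)^2,\mathbb EZ_T^2\}$. By (3), $\mathbb E(Z'_T)^2\le4\epsilon_\ell^2\Gamma_\ell$.

For the other martingale,

$$
Z_T=\frac1{\lambda_\ell}\,\mathbb E\Big[\sum_z(H_{\ell,z}-R_{\ell,z})W_{\ell,T}(z)\ \Big|\ \mathcal F_T\Big].
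$$

Apply Jensen's inequality. Then condition instead on all totals $H_j+R_j$, all $R_j$ with $j\ne\ell$, and all coins. This fixes the transcript and $W_{\ell,T}$. The differences $H_{\ell,z}-R_{\ell,z}$ remain independent over $z$, and each is a sum of $H_{\ell,z}+R_{\ell,z}$ fair signs. Therefore

$$
\begin{aligned}
\mathbb EZ_T^2&\le\frac1{\lambda_\ell^2}\sum_z\mathbb E\big[(H_{\ell,z}+R_{\ell,z})W_{\ell,T}(z)^2\big]
=\frac2{\lambda_\ell^2}\sum_z\mathbb E\big[H_{\ell,z}W_{\ell,T}(z)^2\big]\\
&=\frac2{\lambda_\ell}\operatorname{avg}_z\mathbb E\big[\Lambda_{\ell,T}(z)W_{\ell,T}(z)^2\big]\le\frac6{\lambda_\ell}\Gamma_\ell .
\end{aligned}
$$

Summing over $\ell$ proves the lemma. ∎

### 2) From Plantings to Learning

Give owner $\ell$ its own $n_\ell$ dummy records, ordered after all elements of $[M]$. Let $\mathcal D_\ell$ consist of the first $n_\ell$ elements among $B_\ell$ and these dummies. Inserting an element into $B_\ell$ replaces at most one record of $\mathcal D_\ell$. Lemma 2 therefore applies to every DP learning protocol run on these datasets.

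**Lemma 3.** Let $\pi^\pm$ be supported on sets of size at most $\kappa$, with $\mathbb E^\pm|S|\le u$ for some $u\ge1$. Suppose that

$$
G=\pi^+\{S\neq\emptyset\}-\pi^-\{S\ne\emptyset\}>0,
$$

and put $\eta=G/(400u)$. Assume that $h\ge\kappa u(400/G)^2$ and that $h\,\pi^\pm\{\ell\in S\}\le\eta n_\ell/2$ for all $\ell$. Assume also one of the following:

- (a) $\mathbb E^+|S|=\mathbb E^-|S|$, and $\lambda_\ell=\eta n_\ell/4$;
- (b) $|S|\le1$ under both laws, and $\lambda_\ell=\eta/(4N)$.

If $M$ is large enough and $\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le1/4$ for every DP protocol, then, with $c$ absolute,

$$
\mathcal E_{\rm cvx}\ge c\,\Xi R\,\frac{hG}n,\qquad \mathcal E_{\rm sc}\ge c\,\frac{\Xi^2}L\Big(\frac{hG}n\Big)^2 .
$$

*Proof.* In case (a), give every record the label $y(z)=1$. In case (b), give elements of $[M]$ the label $1$ and dummies the label $0$. Put $Y=\sum_{z\in\mathcal U}y(z)$.

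For large $M$, with probability at least $0.98$, all independently sampled locations are distinct and, in case (b), the background is empty. On this event the datasets are admissible.

Let $S_1,\dots,S_h$ be the planted sets. Define $Y'=n-\sum_i(|S_i|-1)_+$ in case (a), and $Y'=\sum_i|S_i|$ in case (b). On the event above, $|Y-Y'|$ is at most the number of planted copies lost in forming the $\mathcal D_\ell$.

A copy at owner $\ell$ is lost only if that owner has at least $n_\ell$ other points. Their expected number is at most $\eta n_\ell$, so this has probability at most $\eta$. The expected number of lost copies is thus at most $hu\eta=hG/400$.

In both cases $\mathbb E^\pm Y'=Y_0\pm hG/2$ for a public number $Y_0$. The standard deviation of $Y'$ is at most $\sqrt{h\kappa u}\le hG/400$. By Markov's inequality, with probability at least $0.96$ the datasets are admissible and $\pm(Y-Y_0)\ge hG/4$.

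Take $g_2(\theta;z)=-\Xi y(z)\theta$ and $g_1(\theta)=\Xi Y_0\theta/n$ on $[-R/2,R/2]$. For the strongly convex problem, add $L\theta^2/2$ to $g_1$ and use $[-\Xi/L,\Xi/L]$.

The total variation bound gives $\mathbb P^+\{\hat\theta\le0\}+\mathbb P^-\{\hat\theta>0\}\ge3/4$. Under one of the two laws, the preceding event and a wrong sign therefore occur together with probability at least $3/8-0.04>1/3$. Put $\rho=hG/(4n)$. The assumption on $h\,\pi^+\{\ell\in S\}$ implies $\rho\le1$. A wrong sign then costs at least $\Xi R\rho/2$ in the first problem and $\Xi^2\rho^2/(2L)$ in the second. ∎

### 3) Choosing the Plantings

Below, $A$ ranges over nonempty sets of at most $\kappa$ owners. Define

$$
\Delta'=\min_{y\ge0}\Bigg\{\sum_\ell n_\ell y_\ell+\Big[\sum_Av_A\Big(1-\sum_{\ell\in A}y_\ell\Big)_+^2\Big]^{1/2}\Bigg\}.\tag{4}
$$

Indicator vectors give $\Delta'\le\Delta$. Taking $I=\{\ell:y_\ell<1/(2\kappa)\}$ gives $\Delta\le2\kappa\Delta'$. By Lagrangian duality for the linear constraints,

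$$
\Delta'=\max\Big\{\sum_Aq_A:\ q\ge0,\ \ \sum_{A\ni\ell}q_A\le n_\ell\ \text{ for all }\ell,\ \ \sum_A\frac{q_A^2}{v_A}\le1\Big\}.
$$

Take an optimal $q$. Keep either its singleton entries or its other entries, whichever have the larger sum, and set the rest to zero. The remaining sum $\bar q$ is at least $\Delta/(4\kappa)$.

Draw $A$ with probability $q_A/\bar q$. Under $\pi^+$, let $S$ be a uniform subset of $A$ of odd size. Under $\pi^-$, let it be a uniform subset of even size. These two laws have the same marginals on every proper subset of $A$. Consequently

$$
|\nu(A)|=2^{1-|A|}q_A/\bar q,\qquad G\ge2^{1-\kappa},\qquad \pi^\pm\{\ell\in S\}\le n_\ell/\bar q ,
$$

and $\nu$ vanishes on larger sets. If the non-singleton entries were kept, the two mean sizes agree and we use case (a) of Lemma 3. Otherwise we use case (b). In both cases take $u=\kappa$.

In case (a),

$$
\min\{4\epsilon_\ell^2,6/\lambda_\ell\}\le C_\kappa\,\frac{\epsilon_\ell^2}{1+n_\ell\epsilon_\ell^2}.
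$$

In case (b), bound this minimum by $4\epsilon_\ell^2$. Either way, Lemma 2 yields

$$
\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le C_\kappa\frac h{\bar q}\Big(\sum_A\frac{q_A^2}{v_A}\Big)^{1/2}\le C_\kappa\frac h{\bar q}.
$$

Choose $h=\lfloor c_\kappa\bar q\rfloor$, with $c_\kappa\le\eta/2$ small enough to make this at most $1/8$. If $\Delta$ exceeds a sufficiently large constant depending on $\kappa$, all hypotheses of Lemma 3 hold and both lower bounds follow.

If $\Delta$ is below that constant, use two adjacent collections of disjoint datasets. In each, one record has label $+1$ or $-1$ and all others have label $0$. Privacy forces a wrong sign with constant probability. The costs in Lemma 3, with $Y_0=0$, give the bounds $c\,\Xi R/n$ and $c\,\Xi^2/(Ln^2)$, which suffice.

### 4) Approximate Privacy

Raise every budget below $1/n$ to $1/n$. This weakens the privacy requirement. It leaves $\Delta$ unchanged, because any $I$ containing such an owner has value at least $n$ in (1). Put $\zeta=\delta n^2\le1$. Only Lemma 2 needs modification, and we modify it by truncating its martingales.

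Fix $\ell$ and $z$, and omit them from the notation. Let $t^*$ be the first time that $\Lambda_t$ leaves $[e^{-2\epsilon},e^{2\epsilon}]$. Apply the privacy inequality to the events of exiting above and exiting below. This shows that an exit has probability at most $C\delta/\epsilon$, both with and without $z$ inserted. Hence the jumps $J_t=(\Lambda_t-\Lambda_{t-1})\mathbf 1\{t=t^*\}$ satisfy $\mathbb E\sum_t|J_t|\le C\delta/\epsilon$.

Put $K_t=\sum_{s\le t}\mathbb E[J_s\mid\mathcal F_{s-1}]$. Stop the martingale

$$
m_{t\wedge t^*}-\sum_{s\le t}J_s+K_t
$$

just before the predictable process $|K_t|$ exceeds $\epsilon$, and call the result $\tilde m_t$. Then $|\tilde m_t|\le8\epsilon$. Like $m_t$, it depends only on $R_\ell$ and the transcript, and it changes only when $\ell$ speaks. Multilinear polynomials in the $\tilde m_\ell(z)$ are therefore martingales.

Outside an event of probability $C\zeta$ we have $\tilde m_T-m_T=K_T$, and $\mathbb E|K_T|\le C\zeta$. By group privacy, the exceptional event still has probability at most $C_\kappa\zeta$ after inserting $z$ at up to $\kappa$ owners. With $\tilde\Lambda=1+\tilde m$, splitting over these events gives

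$$
\mathbb E\Big|\prod_{\ell\in S}\Lambda_{\ell,T}(z)-\prod_{\ell\in S}\tilde\Lambda_{\ell,T}(z)\Big|\le C_\kappa\zeta\qquad(|S|\le\kappa).
$$

Now repeat the proof of Lemma 2 with $\tilde m$. This changes $\mathbb E|X_T|$ by at most $C_\kappa\zeta$. Inequality (3) and the bound on $Z'_T$ hold with larger constants, which settles case (b).

In case (a) we also need the bound on $Z_T$. Here $\lambda_\ell\ge c_\kappa$. Moreover $|\tilde W_\ell|\le C_\kappa(\pi^++\pi^-)\{\ell\in S\}$, so $\sum_\ell\|\tilde W_\ell\|_\infty^2\le C_\kappa$.

Let $D_\ell=\operatorname{avg}_z|\tilde\Lambda_{\ell,T}(z)-\Lambda_{\ell,T}(z)|$. We have $\mathbb ED_\ell\le C_\kappa\zeta$. We also have $\mathbb ED_\ell^3\le C_\kappa$, because $\operatorname{avg}_z\Lambda_{\ell,T}(z)$ is a conditional expectation of a Poisson$(\lambda_\ell)$ variable divided by $\lambda_\ell$. Cauchy–Schwarz gives $\mathbb ED_\ell^2\le C_\kappa\sqrt\zeta$.

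Replace $\tilde\Lambda_\ell$ by $\Lambda_\ell$ in $\tilde Z_T$, at an error of at most $D_\ell\|\tilde W_\ell\|_\infty$. The random-splitting argument then gives

$$
\mathbb E\tilde Z_T^2\le\frac4{\lambda_\ell}\operatorname{avg}_z\mathbb E\big[\Lambda_{\ell,T}\tilde W_{\ell,T}^2\big]+2\|\tilde W_\ell\|_\infty^2\,\mathbb ED_\ell^2
\le C_\kappa\Big(\frac{\Gamma_\ell}{\lambda_\ell}+\sqrt\zeta\,\|\tilde W_\ell\|_\infty^2\Big).
$$

The total variation bound therefore gains a factor $C_\kappa$ and an additive term $C_\kappa h\zeta^{1/4}$. Since $h\le n$, that term is at most $1/8$ when $\delta\le c_\kappa n^{-6}$. Parts 2 and 3 then apply with smaller constants. ∎

## Appendix D: Proof of Theorem 4

Write $\sigma^2=N/\epsilon^2$, so that $\sigma^2\ge N\ge\kappa\ge2$.

**Upper bound.** Let $k=\lceil\sqrt\kappa\log(4/\alpha)\rceil$, let $T_k$ be the Chebyshev polynomial, and set

$$
P(x)=1-T_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).
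$$

Then $P(0)=0$, and $|P-1|\le2e^{-2k/\sqrt\kappa}\le\alpha/2$ on $[1,\kappa]$. The polynomial $P(x)/x$ has degree $k-1$ and is bounded by $2$ on that interval. Newton's formula gives

$$
\frac{P(1+i)}{1+i}=\sum_{r<\min\{k,\kappa\}}d_r\binom ir\quad(i=0,\dots,\kappa-1),\qquad |d_r|\le2^{r+1}.
$$

Run Algorithm 1 with all owners, budgets $\epsilon/\kappa$, $b=\beta\epsilon/(8\kappa)$, and weights

$$
w_\ell(x)=\sum_{A\subseteq\mathcal N\setminus\{\ell\},\ |A|<\min\{k,\kappa\}}d_{|A|}\prod_{j\in A}\frac{x_j}b .
$$

This is $\beta\epsilon$-DP for all copies. For $z\in\mathcal D_\ell$ we have $\mathbb Ew_\ell(x(z))=P(|S_z|)/|S_z|$. Thus $\hat Y/n$ is unbiased for the nonnegative weights $\omega(z)=P(|S_z|)/n$.

Since $\|w_\ell\|_\infty\le4(2N/b)^{k-1}$, we obtain a $(\sigma^{Ck}/\sqrt n,k)$-oracle. Reweighting changes differences of the cost by at most $\alpha\Xi R/2$. By Theorem 2, the excess cost for $f$ is at most

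$$
\Xi R\Big(\frac\alpha2+\frac{(2k)^{C_pk}\sigma^{Ck}}{\sqrt n}\Big).
$$

This is at most $\alpha\Xi R$ once $n\ge\sigma^{C_{\alpha,p}\sqrt\kappa}$.

**Lower bound.** We use the Ehlich–Zeller and Rivlin–Cheney inequality, as stated in [16]. Suppose that a polynomial takes values in an interval of length $b$ at $m+1$ consecutive integers, and that its derivative has magnitude at least $a$ somewhere between them. Then its degree is at least $\sqrt{am/(a+b)}$.

Now let $k=\lceil\sqrt{(\kappa-1)/6}\rceil\ge\sqrt\kappa/4$. With $a=1/4$ and $b=5/4$, the inequality shows that no polynomial of degree below $k$ approximates $1/j$ on $\{1,\dots,\kappa\}$ with error below $1/8$. Linear programming duality gives numbers $t_1,\dots,t_\kappa$ with

$$
\sum_j|t_j|=1,\qquad\sum_j\frac{t_j}j\ge\frac18,\qquad\sum_jt_j\,j^r=0\quad(0\le r<k).
$$

Under $\pi^\pm$, choose the size $j\ge1$ with probability $\max\{\pm t_j,0\}/j$, and size zero otherwise. Then choose a uniform set of that size. We have $G\ge1/8$ and $\mathbb E^\pm|S|=1/2$. For $|A|=r\ge1$,

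$$
\nu(A)=\binom Nr^{-1}\sum_j\frac{t_j}j\binom jr .
$$

This vanishes for $r\le k$, because $\binom jr/j$ is a polynomial in $j$ of degree $r-1$. In general its magnitude is at most $\binom\kappa r/\binom Nr$.

Use case (a) of Lemma 3 with $u=1$ and $h=\lfloor\eta n\rfloor$. Its conditions on $h$ hold for $n\ge CN$, with $C$ absolute. We claim that one planting contributes at most $C\sigma^{-k/10}$ to the total variation distance.

If $\sigma\ge8\kappa^2$, the bracket in Lemma 2 is at most

$$
\sum_{r=k+1}^{\kappa}r\binom\kappa r^2\binom Nr^{-1}(4\epsilon^2)^r\le\sum_{r>k}\frac r{r!}\Big(\frac{4\kappa^2}{\sigma^2}\Big)^r\le\sigma^{-k},
$$

which proves the claim.

If $\sigma<8\kappa^2$, we use privacy for all copies. It gives $\prod_{\ell\in S}\Lambda_{\ell,T}(z)\in[e^{-1},e]$ whenever $|S|\le\kappa$. Applying this separately to the owners with positive and with negative $m_{\ell,T}(z)$ gives $\sum_{\ell\in S}|m_{\ell,T}(z)|\le3$. Only terms of degree above $k$ occur in $\Phi$, so

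$$
|X_T|\le2\sum_{r>k}\frac{3^r}{r!}\le Ck^{-k/2}\le C\sigma^{-k/10}.
$$

The last step uses $\sigma<2048k^4$. The claim follows.

By Lemma 3, $\mathcal E_{\rm cvx}>\alpha_0\Xi R$ for every multiple $n$ of $N$ in $[CN,\ c\sigma^{k/10}]$, with all constants absolute. If $c\sigma^{k/10}\ge2CN$, this gives $n^*(\alpha)\ge c\sigma^{k/10}/2$. Otherwise $n^*(\alpha)\ge N\ge c\sigma^{k/10}/(2C)$. Finally, $\sigma^{k/10}\ge(N/\epsilon^2)^{\sqrt\kappa/80}$. ∎
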